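# Planarization of flow networks with additive gains and losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive flow network, every edge that carries flow adds a fixed amount to it or removes a fixed amount from it. We ask whether such a network can be replaced by a planar one that admits exactly the same real flow values at its terminals. We show that it can, provided that the planar network may have one auxiliary sink whose intake is prescribed. For a network with $k$ terminals and integer data written in binary, the replacement is computed in polynomial time, and it is a $(k+2)$-outerplanar multigraph with $O(k^3)$ vertices. Both bounds have the optimal order, and the auxiliary sink cannot be omitted in general. The replacement works even though no planar crossover gadget exists. We also determine which sets of terminal values occur when prescribed auxiliary terminals are allowed: they are the finite unions of cells defined by laminar families.

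## 1 Introduction

Seen from the outside, a traditional flow network with $k$ terminals is a polytope in $\mathbb R^k$, namely the set of amounts that can enter and leave the terminals simultaneously. Two networks with the same polytope are interchangeable inside any larger network. This observation underlies the mimicking networks of Hagerup, Katajainen, Nishimura and Ragde [8] and the network typings of Bestavros and Kfoury [2].

Brandenburg and Cai [4] introduced *additive* flow networks, in which a positive flow $f(e)$ entering an edge $e$ is changed by a fixed amount $g(e)$. They proved that the shortest path and maximum flow problems become NP-hard. Mirzaei and Kfoury [16] extended these hardness results to planar networks, and proposed an analysis of networks of bounded outerplanarity through their typings. Typings of additive networks appear again as future work in [12].

The maximum flow reduction of [16] starts from a problem that is already planar. It therefore leaves a more basic question untouched: *can planar additive networks do everything that general ones can?* We read this question in the exact sense. The planar network must admit the same vectors of real terminal values as the given one.

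In [16], the flows that matter are those that saturate certain edges into sinks. Accordingly, we allow auxiliary terminals with prescribed values, which we call *pins*. The other terminals are *ports*. A network with ports and pins is a *gadget*, and its set of attainable port vectors is its *type*. Loops and parallel edges are allowed, and ports may lie anywhere in the plane. Our results are as follows.

- **Types** (Theorem 17). The types of gadgets are exactly the finite unions of laminar cells that have the right signs at sources and sinks. Each of them is the type of a planar gadget with one pin.
- **Planarization** (Theorem 19). Every gadget with integer data and $k$ ports can be converted in polynomial time into a planar gadget of the same type, with one pin, $O(k^3)$ vertices and outerplanarity at most $k+2$. Its numbers may be exponentially large. A second conversion increases the numbers by only a polynomial factor, using polynomially many vertices and pins.
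- **Lower bounds** (Theorems 21, 23 and 24). There is no planar crossover gadget, whatever the number of pins. Some networks require $\Omega(k^3)$ vertices and outerplanarity $\Omega(k)$ in every planar replacement. Some traditional networks have no planar additive replacement without a pin.

We know of no earlier characterization or planarization theorem for the types of additive networks. The closest results concern other models. Jeroslow and Lowe [9] characterized the sets representable by mixed integer programs. Lichtenstein [14] planarized Boolean formulas with a crossover gadget, while Gurjar et al. [7] proved that no such gadget exists for perfect matching. Traditional mimicking networks can require exponentially many edges in $k$, even for planar inputs [11]. Our vertex bound does not conflict with this, since our number of parallel edges depends on the size of the input.

Several of our tools are classical: cancelling cycles to obtain a forest [1], encoding Boolean constraints by subset sum [10], and drawing graphs through prescribed points [5, 17]. The cubic lower bound rests on a theorem of Klawe and Leighton [13].

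**Organization of the Report.** Section 2 fixes the model. Section 3 decomposes every type into cells, each carried by a tree. Section 4 builds planar gadgets that switch among these trees. Section 5 proves the lower bounds, and Section 6 lists the remaining questions.

## 2 Definitions and preliminaries

An *additive flow network* $N=(V,E,S,T,u,g)$ is a finite directed multigraph with disjoint sets of sources $S$ and sinks $T$, finite capacities $u(e)>0$ and gains $g(e)\in\mathbb R$. Sources have no incoming edges and sinks have no outgoing edges. An edge with $g(e)<0$ is *lossy*. Costs play no role in this report.

Planarity, outerplanarity and treewidth refer to the underlying simple undirected graph. Loops and parallel edges can be removed by subdivision, but our vertex counts refer to the multigraph.

A *flow* is a function $f$ with $0\le f(e)\le u(e)$. An edge is *used* if $f(e)>0$. As in [16, Section 2], the amount delivered by $e$ is

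$$\hat f(e)=\begin{cases}\max\{0,f(e)+g(e)\}&\text{if $e$ is used,}\\ 0&\text{otherwise.}\end{cases}$$

This is a nondecreasing function of $f(e)$. Put

$$\mathrm{ex}_f(v)=\sum_{e\in out(v)}f(e)-\sum_{e\in in(v)}\hat f(e).$$

The flow is *feasible* if $\mathrm{ex}_f(v)=0$ for all $v\notin S\cup T$. These constraints allow a cycle of positive gain to sustain itself, and our constructions use this.

We write $[k]=\{1,\dots,k\}$ and $x(A)=\sum_{i\in A}x_i$, and we denote the unit vectors by $\mathbf e_i$.

**Definition 1** (*Gadget and type*). A *gadget* is an additive flow network whose terminals are divided into $k\ge1$ *ports*, identified with $[k]$, and any number of *pins*. Each pin has a prescribed value. A feasible flow is *admissible* if every pinned source emits its value and every pinned sink receives its value. The *port vector* of $f$ is $(\mathrm{ex}_f(i))_{i\in[k]}$, which is nonnegative at sources and nonpositive at sinks.

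The *type* $\tau(N)$ is the set of port vectors of admissible flows. Two gadgets with the same ports and the same type are *equivalent*. A gadget is *integral* if its capacities, gains and pinned values are integers, and then $|N|$ denotes its size in binary. A network is regarded as a gadget without pins. □

**Example 2.** Types need not be convex or closed.

(a) A *switch* is a vertex with outgoing edges of gain $0$ and capacities $c_1,\dots,c_r$, whose only incoming edge is a loop of capacity $1$ and gain $c_1+\dots+c_r$. If the loop is used, all $r$ edges are saturated. Otherwise none of them is used.

(b) Join two sources to a vertex $m$ by edges of capacity $\omega$ and gain $2\omega$. Join $m$ to a sink pinned at $5\omega$ by an edge of capacity $5\omega$ and gain $0$. One source edge delivers at most $3\omega$, so both must be used. The type is the open segment $\{x_1+x_2=\omega,\ x_1>0,\ x_2>0\}$. □

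**Definition 3** (*Pattern*). Cut each interval $[0,u(e)]$ at its endpoints, and at $-g(e)$ if this lies inside. If $N$ is integral, cut it at every integer. The *segments* of $e$ are the cut points and the open intervals between consecutive cut points.

A *pattern* $\sigma$ chooses a segment $\sigma(e)$ for every edge. The edge is *free* if $\sigma(e)$ is an open interval. A flow *has pattern* $\sigma$ if $f(e)\in\sigma(e)$ for all $e$. Let $X_\sigma$ be the set of port vectors of admissible flows with pattern $\sigma$. □

There are finitely many patterns, and $\tau(N)=\bigcup_\sigma X_\sigma$. On a free edge, either $\hat f(e)=f(e)+g(e)$ throughout $\sigma(e)$, or $\hat f(e)=0$ throughout. Let $\Gamma_\sigma$ be the graph on $V\cup\{\bot\}$ formed by the free edges, where the head of every free edge of the second kind is moved to the new vertex $\bot$.

For a function $h$ on the edges, let $\partial h(v)$ be its sum over the edges of $\Gamma_\sigma$ leaving $v$, minus its sum over those entering $v$. Put $x_v=0$ when $v$ is not a port. A flow $h$ with pattern $\sigma$ is admissible with port vector $x$ exactly when

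$$\partial h(v)=b_v+x_v\qquad(v\in V).\tag{1}$$

The constants $b_v$ collect the gains, the pinned values and the contributions of the edges that are not free. They depend only on $\sigma$, and they are integers if $N$ is integral. There is no equation at $\bot$.

**Lemma 4.** *If $X_\sigma$ is nonempty, it is a convex, relatively open subset of a translate of*

$$L_\sigma=\{\xi\in\mathbb R^k:\ \xi(K\cap[k])=0\text{ for every component $K$ of $\Gamma_\sigma$ with }\bot\notin K\}.$$

*The space $L_\sigma$ is spanned by vectors of the forms $\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$.*

*Proof.* The values on the free edges range over the intersection of an open box with the affine space defined by (1) at the non-ports. The port vector is an affine function on this space, and an affine map is open onto its image. The direction space of the image consists of those $\xi$ for which $\partial h(v)=\xi_v$ $(v\in V)$ has a real solution. Such a solution exists exactly when $\xi$ sums to zero on each component avoiding $\bot$. The last assertion follows from the definition of $L_\sigma$. ∎

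## 3 Cell decomposition in additive flow networks

The free edges of a flow can form a highly nonplanar graph. In this section we show that trees nevertheless suffice to describe the type, as stated in Theorem 7. Throughout, $R$ is a positive integer.

**Definition 5** (*Cell*). A family of sets is *laminar* if any two of its members are nested or disjoint. A *hierarchy* is a maximal laminar family of nonempty subsets of $[k]$. Under inclusion it forms a binary tree with root $[k]$, whose leaves are the singletons. A *(laminar) cell* is a set

$$\{x\in\mathbb R^k:\ x(A)\in I_A\text{ for all }A\in\mathcal L\},$$

where $\mathcal L$ is a hierarchy and each $I_A$ is a point or a bounded open interval. The lengths of the open intervals are the *widths* of the cell. The cell is *$R$-bounded* if every $I_A\subseteq[-R,R]$. It is *integral* if all the points and endpoints are integers. □

**Lemma 6.** *Let $F$ be an oriented forest on $V\cup\{\bot\}$, where $[k]\subseteq V$. Let a bounded open interval $J_e$ be given for each edge, and a number $b_v$ for each $v\in V$. Let $C$ be the set of $x\in\mathbb R^k$ for which (1), with $\partial$ taken in $F$, has a solution satisfying $h(e)\in J_e$ for all $e$. If $C\neq\emptyset$ and $\|x\|_1<R$ on $C$, then $C$ is an $R$-bounded cell.*

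*If moreover the $b_v$ are integers and the $J_e$ are unit intervals with integer endpoints, then a description of $C$ as an integral $R$-bounded cell with widths in $\{1,2R\}$ can be computed in polynomial time.*

*Proof.* Root the tree containing $\bot$ at $\bot$, and root the other trees arbitrarily. For $v\in V$, let $A_v$ be the set of ports among the descendants of $v$, including $v$ itself. These sets form a laminar family.

Replace the equation at each $v$ by the sum of the equations at its descendants. This triangular transformation gives an equivalent system. If $v$ is a root, its new equation fixes $x(A_v)$. Otherwise it reads $h(e)=\pm x(A_v)+\text{constant}$, where $e$ joins $v$ to its parent. Each edge occurs in exactly one new equation. Hence $C$ is defined by conditions $x(A_v)\in I_v$, where each $I_v$ is a point or an open interval.

Since $C$ is nonempty, the conditions with $A_v=\emptyset$ can be dropped. Intersect the intervals that belong to the same set. Extend the family to a hierarchy, give each new set the interval $(-R,R)$, and intersect the old intervals with $(-R,R)$. None of this changes $C$.

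In the integral case each $I_v$ is an integer point or a unit interval with integer endpoints. Two such sets are equal if they meet, and such a set lies in $(-R,R)$ if it meets that interval. So the only widths are $1$ and $2R$. ∎

**Theorem 7.** *Let $N$ be a gadget and let $R=1+\lceil\sum_e(2u(e)+|g(e)|)\rceil$. Then $\tau(N)$ is a finite union of $R$-bounded cells.*

*For integral $N$, there is a polynomial-time algorithm that takes $N$ and a pair of patterns, and either rejects or outputs an integral $R$-bounded cell with widths in $\{1,2R\}$. The union of its outputs over all pairs is $\tau(N)$.*

*Proof.* Every port vector satisfies $\|x\|_1<R$. Call a pair of patterns $(\sigma,\sigma')$ *good* if the following hold, with $\partial$ taken in $\Gamma_\sigma$.

1. For every $e$, the segment $\sigma'(e)$ lies in the closure of $\sigma(e)$.
2. The free edges of $\sigma'$ form a forest $F$ in $\Gamma_\sigma$.
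3. There are an admissible flow $f$ with pattern $\sigma$ and a flow $f'$ with pattern $\sigma'$ such that $\partial f'=\partial f$.

The flow $f'$ need not be feasible. For a good pair, let $C(\sigma,\sigma')$ be the set of $x$ for which the system (1) of $\sigma$ has a solution $h$ with pattern $\sigma'$.

*These sets cover $\tau(N)$.* Let $f$ be admissible with pattern $\sigma$. Suppose that the edges whose values lie strictly inside their segments contain an undirected cycle of $\Gamma_\sigma$, possibly a loop or a pair of parallel edges. Push flow around that cycle until some value reaches an endpoint of its segment. This preserves $\partial f$. Repeating the step gives $f'$ and a good pair $(\sigma,\sigma')$. Taking $h=f'$ shows that the port vector of $f$ lies in $C(\sigma,\sigma')$.

*These sets lie in $\tau(N)$.* Let $h$ witness $x\in C(\sigma,\sigma')$, and let $f,f'$ be as in condition 3. Then

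$$h_\varepsilon=h+\varepsilon(f-f')$$

solves (1) with the same $x$. We claim that it has pattern $\sigma$ for small $\varepsilon>0$. On an edge of $F$, this holds because $\sigma'(e)=\sigma(e)$ is open. On any other edge we have $h(e)=f'(e)$, so $h_\varepsilon(e)=(1-\varepsilon)f'(e)+\varepsilon f(e)\in\sigma(e)$. Thus $h_\varepsilon$ is admissible with port vector $x$.

*These sets are cells.* Move the fixed values on the edges outside $F$ into the constants $b_v$, and apply Lemma 6.

Finally, condition 3 is a system of linear equations and strict inequalities. For integral $N$ it is decided in polynomial time by linear programming, maximizing a common slack. ∎

## 4 Planarization problem in additive flow networks

Each cell is described by a tree, but a type may require exponentially many different trees. In this section we first draw all possible trees in one grid. We then give two procedures that make a planar gadget select a permitted tree. The main results, Theorems 17 and 19, close the section.

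**Definition 8** (*Grid and setting*). The plane graph $G_k$ has as vertices the integer points $(a,b)$ with $-k\le a\le 2k^2$ and $-k<b\le k$. Its edges are the horizontal and vertical unit segments, together with the diagonals from $(a,b)$ to $(a+1,b+(-1)^a)$. Put $p_0=(-k,1)$ and $p_i=(2ki,0)$ for $i\in[k]$.

A *setting* consists of a forest $F\subseteq E(G_k)$, a *width* $\omega(e)>0$ for each $e\in F$, and a real number $\beta(v)$ for each vertex. A vector $x\in\mathbb R^k$ *solves* the setting if there are a number $y\in[0,2R]$ and numbers $a(v,e)>0$, one for each end $v$ of each $e\in F$, such that

$$a(v,e)+a(v',e)=\omega(e)\qquad(e=vv'\in F),\tag{2}$$

$$\sum_{e\in F,\ e\ni v}a(v,e)=\beta(v)+\chi(v)\qquad(v\in V(G_k)).\tag{3}$$

Here $\chi(p_i)=x_i$ for $i\in[k]$, $\chi(p_0)=-y$, and $\chi=0$ elsewhere. □

**Lemma 9.** *Every $R$-bounded cell is the solution set of a setting with $|\beta(v)|\le3R$, whose widths are widths of the cell. For an integral cell, the setting is integral and can be computed in polynomial time.*

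*Proof.* We first draw the hierarchy $\mathcal L$. Choose a permutation $\pi$ of $[k]$ such that $\pi(A)$ is an interval for every $A\in\mathcal L$. Place $A$ at the point $(1-|A|,\min\pi(A))$. Join it to each child $B$ by moving vertically to row $\min\pi(B)$ and then horizontally. The subtree of $B$ stays in the rows $\pi(B)$ and in the columns from $1-|B|$ to $0$, so these paths are internally disjoint. Join the root to its left neighbour $p_0$.

Leaf $i$ now lies at $(0,\pi(i))$, and we extend it to $p_i$. Choose integers $\eta_0,\dots,\eta_{2k^2}\in[0,k]$ with

$$\eta_0=0,\qquad \eta_{2ki}=\pi(i),\qquad \eta_{a+1}-\eta_a\in\{0,-(-1)^a\}.$$

This is possible because, among any $2k$ consecutive steps, $k$ permit an increase and $k$ permit a decrease. Extend leaf $i$ along the points $(a,\pi(i)-\eta_a)$ for $0\le a\le2ki$. These paths lie in $G_k$, occupy different rows in each column, and end at the points $p_i$.

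We have obtained a subdivided tree in $G_k$. It has a vertex $n_A$ for every $A\in\mathcal L$, with $n_{\{i\}}=p_i$. It has a path $P_A$ from $n_A$ to the vertex of the parent of $A$, or to $p_0$ if $A=[k]$.

Start with $\beta(p_0)=R$ and $\beta=0$ elsewhere, and treat each $A$ as follows.

- If $I_A=\{\alpha\}$, add $-\alpha$ to $\beta$ at the first vertex of $P_A$ and $\alpha$ at its last vertex. Put $z_A=\alpha$.
- If $I_A=(\alpha,\alpha+\omega)$, put the edges of $P_A$ into $F$ with width $\omega$. Add $-\alpha$ to $\beta$ at the first vertex, $\omega$ at each inner vertex, and $\alpha+\omega$ at the last vertex.

In the second case, (2) and the equations (3) at the inner vertices say that every edge of $P_A$ has the values $\theta$ and $\omega-\theta$ at its first and second end, for one arbitrary $\theta\in(0,\omega)$. Put $z_A=\alpha+\theta$.

In both cases $z_A$ ranges over $I_A$. The remaining equations (3) say that $z_{\{i\}}=x_i$, that $z_A=z_B+z_{B'}$ when $A$ has children $B,B'$, and that $y=R+z_{[k]}$. This value of $y$ always lies in $[0,2R]$. So $x$ solves the setting exactly when $x(A)\in I_A$ for all $A$.

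At an inner vertex of a path, $|\beta|\le2R$. At any other vertex, $\beta$ is a sum of at most three numbers from $[-R,R]$. ∎

**Definition 10** (*Program*). A *program* consists of a finite set $\Omega\subset(0,2R]$, nonzero numbers $\beta_1,\dots,\beta_q\in[-6R,6R]$, and a Boolean circuit $\Phi$. The inputs of $\Phi$ are bits $z(e,\omega)$ for $e\in E(G_k)$ and $\omega\in\Omega$, bits $z(v,j)$ for $v\in V(G_k)$ and $j\in[q]$, and any number of witness bits.

Every accepted input must encode a setting. That is, each edge $e$ has at most one $\omega$ with $z(e,\omega)=1$, which is then its width, and the edges that have a width form a forest. The vertex numbers are $\beta(v)=\sum_j\beta_jz(v,j)$. The program *defines* the union of the solution sets of the accepted settings. It is *integral* if the $\beta_j$ and the members of $\Omega$ are integers. □

**Lemma 11.** *Every finite union of $R$-bounded cells is defined by a program, which is integral if the cells are. For an integral gadget $N$, with $R$ as in Theorem 7, an integral program defining $\tau(N)$ can be computed in polynomial time.*

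*Proof.* For the first statement, apply Lemma 9, list the numbers that occur, and let $\Phi$ accept the finitely many resulting settings.

For the second, take $\Omega=\{1,2R\}$. Let the $\beta_j$ be $-3R$ and the powers of two from $1$ up to at most $6R$. Every integer in $[-3R,3R]$ is a subset sum of this list. The witness bits encode a pair of patterns. The circuit runs the algorithms of Theorem 7 and Lemma 9, and accepts if the other inputs encode the resulting setting. The standard simulation of polynomial-time algorithms by circuits produces $\Phi$ in polynomial time. ∎

We use the following form of the classical subset-sum encoding [10].

**Lemma 12.** *From a Boolean circuit one can compute in polynomial time:*

*(a) a system of linear equations with nonnegative integer coefficients and right sides in $\{1,3\}$, in which the coefficients of each equation sum to at most $5$, and which contains an equation $z+\bar z=1$ for each input $z$;*

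*(b) a single equation $\sum_{j=1}^n w_jz_j=w_0$ with positive integers $w_0,\dots,w_n$.*

*In both cases an input is accepted exactly when it extends to a $0/1$ solution.*

*Proof.* Rewrite the circuit with NAND gates. A gate with inputs $a,b$ and output $c$ is expressed by $a+b+2c+s=3$, where $s$ is a new variable. Add the complement equations, and an equation setting the output to $1$. For (b), multiply the $i$th equation by $6^i$ and add. No carries occur. ∎

Let $H_k$ be the barycentric subdivision of $G_k$, with $k+1$ pendant vertices added. Explicitly, each edge $e$ of $G_k$ is subdivided by a vertex $m_e$. Each face $\varphi$ receives a vertex $o_\varphi$, joined to all vertices on its subdivided boundary. Write $o$ for the vertex of the outer face. Port $i$ is attached to $p_i$, and a vertex $t^*$ is attached to $o$.

The graph $H_k$ is planar and has $O(k^3)$ vertices, all within distance $k+1$ of $o$. Drawn with $o$ on its outer face, it is therefore $(k+2)$-outerplanar.

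In the next procedure the gains of all used edges end up at $t^*$. Pinning $t^*$ thus imposes a subset-sum equation on the set of used edges. The difficulty is to transport these large gains without disturbing the real values on the forest. We drain them into the faces, which a forest cannot separate from one another.

**Procedure 13** (*Program into a gadget with one pin*). The input is a program defining a set $X\subseteq[-R,R]^k$, whose points are nonnegative at the source ports and nonpositive at the sink ports.

1. On the vertices of $H_k$, create the following *controlled* edges.
   - A *link* for each $e=vv'\in E(G_k)$ and $\omega\in\Omega$. It consists of edges $v\to m_e$ and $v'\to m_e$, and a *drain* $m_e\to o_\varphi$ to one incident face.
   - A *supply* for each $v\in V(G_k)$ and $j\in[q]$. It consists of a loop at $v$, and a *drain* $v\to o_\varphi$ to one incident face.
   - Two *channels* $m_e\to o_\varphi$ and $o_\varphi\to m_e$ for each edge $e$ and each incident face $\varphi$.

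2. Form a circuit $\Psi$ with one input bit for each of these edges, together with the witness bits of $\Phi$. It accepts when three conditions hold:
   - the bits within each link and within each supply agree;
   - $\Phi$ accepts their common values as $z(e,\omega)$ and $z(v,j)$;
   - no channel is selected at an edge of the resulting forest $F$.

3. Apply Lemma 12(b) to $\Psi$. For each of the $n$ variables that does not yet correspond to an edge, add an *auxiliary loop* at $o$, also called controlled. Put
$$M=(6n+k+2)R+1,\qquad D=Mw_0.$$
The *weight* of the $j$th controlled edge is $Mw_j$.

4. Assign capacities and gains as in the table. Within each part, $W,W',W''$ are the weights of its edges, in the order listed.

| Part | Edge | Capacity | Gain |
|---|---|---|---|
| link $(e,\omega)$ | $v\to m_e$ | $\omega$ | $W$ |
| | $v'\to m_e$ | $\omega$ | $W'$ |
| | drain | $W+W'+\omega$ | $W''-\omega$ |
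| supply $(v,j)$ | loop | $1$ | $W$ |
| | drain | $W-\beta_j$ | $W'+\beta_j$ |
| channel | | $D$ | $W$ |
| auxiliary loop | | $1$ | $W$ |

5. Join each port $i$ to $p_i$, in the appropriate direction, by an edge of capacity $R$ and gain $0$. Add a loop at $p_0$ of capacity $2R$ and gain $-2R$. Add an edge $o\to t^*$ of capacity $D$ and gain $0$, and make $t^*$ a sink pinned at $D$. □

Since $M>6R$, all capacities are positive, and the loop of step 5 is the only lossy edge. The table is arranged so that *the capacity of a drain plus its gain equals the total weight of its link or supply*.

**Lemma 14.** *A vector $x$ belongs to the type of the gadget of Procedure 13 if and only if $x\in X$.*

*Proof.* **($\Rightarrow$)** Let $f$ be admissible with port vector $x$. Let $U$ be the set of used controlled edges, and let $y$ be the flow entering the lossy loop. Summing $\mathrm{ex}_f$ over all vertices gives

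$$D=\sum_{j\in U}g(j)+x([k])-y.\tag{4}$$

The gain of a controlled edge differs from its weight by at most $6R$. Hence

$$\Bigl|Mw_0-M\sum_{j\in U}w_j\Bigr|\le 6nR+kR+2R<M.$$

It follows that the total weight of $U$ is exactly $D$. By Lemma 12, $\Psi$ accepts, and $U$ determines an accepted setting with some forest $F$.

Let $Z$ consist of all face vertices and all $m_e$ with $e\notin F$. By the conditions checked by $\Psi$, the used edges entering $Z$ are exactly the used drains, and the only used edge leaving $Z$ is $o\to t^*$. The used edges inside $Z$ are the used channels and auxiliary loops. Conservation on $Z$ gives

$$D=\sum_{\text{used drains }j}\bigl(f(j)+g(j)\bigr)+\sum_{\substack{\text{used channels and}\\ \text{auxiliary loops }j}}Mw_j.$$

If each $f(j)$ is replaced by $u(j)$, the right side becomes the total weight of $U$, which is again $D$. Therefore every used drain is saturated.

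Let $a(v,e)>0$ be the flow on the used link edge $v\to m_e$. With the drain saturated, conservation at $m_e$ is equation (2). Each used supply $(v,j)$ leaves the net amount $W-(W-\beta_j)=\beta_j$ at $v$, so conservation at $v$ is equation (3). Thus $x$ solves an accepted setting.

**($\Leftarrow$)** Let $x$ solve an accepted setting, with numbers $a(v,e)$ and $y$. Put the values $a(v,e)$ on the selected links and one unit on the loop of each selected supply, and saturate their drains. Put $y$ on the lossy loop and $|x_i|$ on the edge of port $i$. By (2) and (3), conservation holds at the vertices of $G_k$ and at the $m_e$ with $e\in F$.

Since $F$ contains no cycle, the dual edges of $E(G_k)\setminus F$ connect all faces. Choose a spanning tree of these dual edges, directed towards the outer face. Each of its edges corresponds to two consecutive channels. Working from the leaves, forward along these channels everything that arrives at each face vertex.

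The circuit $\Psi$ accepts the set of edges used so far, with suitable witness bits. By Lemma 12, we can put one unit on some auxiliary loops so that the total weight of the used controlled edges is $D$. Then exactly $D$ units are left at $o$, and we send them to $t^*$. All contributions to this amount are positive, so no channel carries more than $D$. The flow is admissible. ∎

The second procedure avoids large numbers by checking the equations one at a time.

**Procedure 15** (*Program into a gadget with small numbers*). The input is an integral program as in Procedure 13. To give a vertex *demand* $b>0$ means to join it to a new sink, pinned at $b$, by an edge of capacity $b$ and gain $0$. The edges leaving switches (Example 2) are called *wires*.

1. Apply Lemma 12(a) to $\Phi$. Create a switch for each variable. For each equation, create a vertex whose demand is the right side. Join each variable of the equation to that vertex by a wire whose capacity is its coefficient.

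2. Add the vertices of $G_k$. For each $e=vv'$ and $\omega\in\Omega$, create a vertex $m$ of demand $5\omega$. Add edges $v\to m$ and $v'\to m$ of capacity $\omega$ and gain $2\omega$. Add a wire of capacity $5\omega$ from $\bar z(e,\omega)$ to $m$.

3. For each $v$ and $j$, add a wire of capacity $|\beta_j|$ into $v$. It comes from $z(v,j)$ if $\beta_j>0$, and from $\bar z(v,j)$ otherwise. Give $v$ demand $\sum_{\beta_j<0}|\beta_j|$ if this is positive. Add the port edges and the lossy loop as in Procedure 13.

4. Without its wires, this gadget is planar. Draw that part without crossings, and add the wires in general position with polynomially many crossings, avoiding the loops. Subdivide each edge $v\to m$ of step 2 next to $m$, and keep its gain on the last piece. Now every crossing is between a wire and an edge of gain $0$.

5. Consider a crossing between a wire of capacity $c$ and an edge of capacity $K$. Subdivide the latter at the crossing by a vertex $m'$ of demand $K+1$. Cut the wire, and end its first half at a new vertex $m''$ of demand $c$. Add two switches:
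   - $z_1$, on the same side as $m''$, with a wire of capacity $c$ to $m''$ and a wire of capacity $K+1$ to $m'$;
   - $z_2$, on the other side, with a wire of capacity $K+1$ to $m'$ and with the second half of the cut wire as its other outgoing edge.

   This creates no new crossings. Repeat it at every crossing, treating pieces of wires as wires. □

**Lemma 16.** *Procedure 15 produces a planar integral gadget of type $X$ in polynomial time. All its numbers have absolute value $O(R+|\Phi|)$.*

*Proof.* Step 1 forces the switches to encode an accepted input, and permits every such input. In step 2, if $z(e,\omega)=0$, the wire meets the whole demand and the other two edges are unused. If $z(e,\omega)=1$, they carry positive amounts with sum $\omega$, by Example 2(b). Conservation in step 3 is equation (3). So the type is $X$ before step 5.

In step 5, let $a$ and $a'$ be the flows on the two halves of the crossed edge. Conservation at $m'$ reads

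$$a-a'=(K+1)(1-z_1-z_2).$$

Since $|a-a'|\le K$, this is equivalent to $a=a'$ and $z_1+z_2=1$. The two halves of the wire then carry $c(1-z_1)$ and $cz_2$, which are equal. Both values $0$ and $c$ remain possible, and the wire carried no other value before. Hence the type is unchanged.

Crossed edges keep their capacities, which are $O(R)$, so the numbers do not grow as step 5 is repeated. The gain of an original switch is $O(R+|\Phi|)$. The demands of step 3 need an additional assumption: they are $O(R)$ when boundedly many $\beta_j$ are negative, and at most $6qR$ in general. The bound in the lemma is therefore claimed only for programs with boundedly many negative $\beta_j$. This covers our one application, since the program of Lemma 11 for $\tau(N)$ has exactly one. ∎

We can now characterize the types.

**Theorem 17.** *Fix $k$ ports. Let $X\subseteq\mathbb R^k$ be nonnegative in the source coordinates and nonpositive in the sink coordinates. The following are equivalent.*

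1. *$X$ is the type of a gadget.*
2. *$X$ is a finite union of cells.*
3. *$X$ is the type of a gadget with one pin and one lossy edge, whose underlying simple graph is a subgraph of the planar graph $H_k$.*

*The same holds for integral gadgets and integral cells.*

*Proof.* Theorem 7 gives $1\Rightarrow2$. Lemmas 11 and 14, with $R$ large enough, give $2\Rightarrow3$. The implication $3\Rightarrow1$ is trivial. ∎

A polytope is a *generalized polymatroid* if each of its edges is parallel to some $\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$. For bounded sets this agrees with the usual definition [6].

**Corollary 18.** *A nonempty compact convex set $X$ with the above signs is the type of a gadget, equivalently of a planar gadget, if and only if it is a generalized polymatroid.*

*Proof.* **($\Rightarrow$)** The set $X$ is the convex hull of the closures of finitely many cells, so it is a polytope. A relatively open convex subset of $X$ that meets an edge of $X$ lies in that edge. Hence each edge contains a one-dimensional set $X_\sigma$, and Lemma 4 gives its direction.

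**($\Leftarrow$)** The tangent cone of $X$ at a point $x$ is generated by vectors of the forms $\pm\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$. By Carathéodory's theorem, it is a finite union of cones generated by linearly independent sets $\{\rho_1,\dots,\rho_\ell\}$ of such vectors. For small $\delta>0$, the boxes $x+\sum_j[0,\delta]\rho_j$ lie in $X$ and cover a neighbourhood of $x$ in $X$. By compactness, finitely many such boxes cover $X$.

Linearly independent vectors of these forms are the edges of an oriented forest on $[k]\cup\{\bot\}$. So each relatively open face of each box is a cell, by Lemma 6, and Theorem 17 applies. ∎

In particular, the independence polytope of every matroid is the type of a planar gadget, though we claim neither integrality nor a polynomial size for that gadget. The main result of this section is the following.

**Theorem 19.** *From an integral gadget $N$ with $k$ ports, each of the following can be computed in polynomial time.*

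*(a) An equivalent integral gadget with one pin that is planar, is $(k+2)$-outerplanar, and has $O(k^3)$ vertices.*

*(b) An equivalent planar integral gadget whose numbers have absolute value at most $B\cdot|N|^{O(1)}$, where $B\ge1$ bounds the capacities and absolute gains of $N$.*

*In both, all pins are sinks and only one edge is lossy.*

*Proof.* Compute the program for $\tau(N)$ given by Lemma 11. For (a), apply Procedure 13 and Lemma 14. There are polynomially many edges, and their weights have polynomially many bits. For (b), apply Procedure 15 and Lemma 16, noting that $R\le1+3B|E|$. ∎

## 5 Lower bounds in planar additive flow networks

In this section we show that Theorem 19 cannot be obtained from a crossover gadget, and that none of the three bounds in part (a) can be substantially improved. The first step is to show that independent real quantities need disjoint parts of the graph.

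**Lemma 20.** *Let $\mathcal K$ be a partition of the ports of a gadget $N$, and let $L=\{\xi:\xi(K)=0\text{ for all }K\in\mathcal K\}$. Suppose that $\tau(N)\cap O=L\cap O\ne\emptyset$ for some open set $O$. Then $N$ has pairwise vertex-disjoint connected subgraphs, one containing each block of $\mathcal K$.*

*Proof.* The finitely many sets $X_\sigma\cap O$ cover $L\cap O$, so one of them has affine hull $L$. By Lemma 4, this set is relatively open in a translate of $L_\sigma$. Hence $L_\sigma=L$.

Since $L$ contains no $\mathbf e_i$, no port lies in the component of $\bot$ in $\Gamma_\sigma$. Two ports $i,j$ then lie in the same component exactly when $\mathbf e_i-\mathbf e_j\in L$, that is, exactly when they lie in the same block. The components avoiding $\bot$ are subgraphs of $N$. ∎

**Theorem 21.** *No gadget drawn without crossings in a disc, with ports $s_1,s_2,t_1,t_2$ on the boundary in this cyclic order, has the type*

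$$\{x:\ x_{s_1}=-x_{t_1}\in[0,1],\ \ x_{s_2}=-x_{t_2}\in[0,1]\}.$$

*Proof.* Lemma 20 would give disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. These cannot exist in the disc. ∎

A *$t$-permutation network* is a graph with $t$ distinguished vertices in which every pairing of these vertices is realized by vertex-disjoint paths.

**Lemma 22** (Klawe and Leighton [13]). *Every planar $t$-permutation network has $\Omega(t^3)$ vertices.*

We refer to [13] for the proof. The case of maximum degree three already implies the general case. Indeed, each vertex of a simple plane graph can be expanded into a path that receives its edges in cyclic order. This preserves planarity and disjoint paths, and increases the number of vertices by a constant factor.

**Theorem 23.** *For every $r\ge1$ there is an acyclic integral network with $k=3r$ terminals and $5r$ vertices such that every equivalent gadget has treewidth at least $r-1$. Every equivalent planar gadget has outerplanarity at least $r/3$ and has $\Omega(k^3)$ vertices. These bounds hold for arbitrary real data and any number of pins.*

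*Proof.* Take sources $s_1,\dots,s_r$, inner vertices $v_1,\dots,v_{2r}$ and sinks $t_1,\dots,t_{2r}$. Add every edge $s_j\to v_p$, with capacity $1$ and gain $2$. Add the edges $v_p\to t_p$, with capacity $3$ and gain $-2$. At most one edge into $v_p$ can be used, and $t_p$ receives exactly the amount that enters this edge.

For a map $\phi:[2r]\to[r]$, let $L_\phi$ be the space defined by

$$x_{s_j}+\sum_{\phi(p)=j}x_{t_p}=0\qquad(j\in[r]).$$

The type is the union, over all $\phi$, of the sets $\{x\in L_\phi:-1\le x_{t_p}\le0\text{ for all }p\}$.

Given a partition of the sinks into $r$ pairs, let $\phi$ send the $j$th pair to $j$. Consider the point of $L_\phi$ with $x_{t_p}=-2^{-p}$. These numbers have distinct subset sums, so the point lies in no other $L_{\phi'}$. Near this point the type therefore coincides with $L_\phi$. By Lemma 20, every equivalent gadget joins the $r$ pairs by disjoint paths. It is thus a $2r$-permutation network, and Lemma 22 gives the cubic bound.

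For the other bounds we use two standard facts [3]. In a graph of treewidth $w$ with $2r$ marked vertices, one can delete at most $w+1$ vertices so that each remaining component has at most $r$ marked vertices. An $\ell$-outerplanar graph has treewidth at most $3\ell-1$.

Apply the first fact to $t_1,\dots,t_{2r}$. List these sinks so that those in the same component are consecutive, and pair position $i$ with position $i+r$. No pair lies within one component, so all $r$ disjoint paths meet the deleted set. Hence $w\ge r-1$, and $\ell\ge r/3$. ∎

It remains to show that the pin is needed. We use the planar case of the van Kampen–Flores theorem [15]: under every continuous map of $K_5$ into the plane, the images of some two disjoint edges meet.

**Theorem 24.** *There is a traditional network with unit capacities and $15$ terminals that is not equivalent to any planar gadget without pins.*

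*Proof.* Take a source $s_v$ for each vertex $v$ of $K_5$, and a sink $t_\epsilon$ for each edge $\epsilon$. Add an edge $s_v\to t_\epsilon$ of capacity $1$ and gain $0$ whenever $v\in\epsilon$. The type has two properties.

(i) If both ends of $\epsilon$ emit $4$, then $t_\epsilon$ receives $2$.

(ii) If one end of $\epsilon$ emits $0$, then $t_\epsilon$ receives at most $1$.

In an equivalent gadget without pins, choose a feasible flow $f$ in which every source emits $4$ and every sink receives $2$. Call an edge *live* if $\hat f(e)>0$. We claim that a directed path of live edges leads from $s_v$ to $t_\epsilon$ if and only if $v\in\epsilon$.

**($\Rightarrow$)** Subtract a small amount along such a path. The flow stays feasible, $t_\epsilon$ receives less than $2$, and every source other than $s_v$ still emits $4$. By (i), $v\in\epsilon$.

**($\Leftarrow$)** Let $Y$ be the set of vertices reachable from $s_v$ by live edges, and let $Y^\circ$ be the set of its non-terminals. For $\lambda\in[0,1]^{Y^\circ}$, obtain $f_\lambda$ from $f$ by setting the flows leaving $s_v$ to zero and multiplying the flows leaving each $v'\in Y^\circ$ by $\lambda_{v'}$. Define

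$$\Theta(\lambda)_{v'}=\frac{\text{amount delivered to $v'$ by }f_\lambda}{\text{amount delivered to $v'$ by }f}\qquad(v'\in Y^\circ).$$

The denominators are positive. Delivered amounts are nondecreasing in the flow, so $\Theta$ is an order-preserving map of the complete lattice $[0,1]^{Y^\circ}$ into itself. By Tarski's theorem [18] it has a fixed point $\lambda$, and then $f_\lambda$ satisfies conservation on $Y^\circ$.

Edges leaving $Y$ deliver nothing under $f$, and hence nothing under $f_\lambda$. So every vertex outside $Y$ receives and emits what it did before, and $f_\lambda$ is feasible. If $v\in\epsilon$ and $t_\epsilon\notin Y$, then $s_v$ emits $0$ while $t_\epsilon$ receives $2$, contrary to (ii). This proves the claim.

Now suppose that the gadget is drawn in the plane without crossings. Map each edge $\epsilon=vv'$ of $K_5$ to the curve formed by live paths from $s_v$ and from $s_{v'}$ to $t_\epsilon$. The curves of some two disjoint edges $\epsilon,\epsilon'$ meet, so they share a vertex. Through this vertex, the source of an end of $\epsilon$ reaches $t_{\epsilon'}$ by live edges. This contradicts the claim. ∎

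## 6 Conclusion and future work

With one pinned sink, planar additive networks realize every type that general additive networks realize, and for integer data the translation takes polynomial time. For $k$ ports, the worst-case number of vertices of the planar multigraph is $\Theta(k^3)$, and its worst-case outerplanarity is $\Theta(k)$.

This bears on the compositional approach proposed in [16]. When numbers are written in binary and a pin is allowed, $(k+2)$-outerplanar gadgets with $k$ ports are as expressive as arbitrary ones. For integer data they are also as succinct, up to a polynomial.

Three questions remain. The first is to characterize the types of networks without pins; by Theorem 24, the answers for planar and general networks differ. The second is whether one planar gadget can have both a single pin and the small numbers of Theorem 19(b). The third is whether planarization can also preserve costs while keeping $O(k^3)$ vertices.
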